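\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Optimal Marginal Mixing for\\
Transvection Walks over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Jain, and Newman proved that, for $n\ge256$, $\varepsilon\le1/4$, and
sufficiently large $q$, every nonempty set $\cS$ of entries of the
\emph{transvection walk} on $\SL_n(\F_q)$ mixes to error $\varepsilon$ in
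$\Theta(|\cS|+n\log(n/\varepsilon))$ steps, even given a typical sequence of row
pairs. Their proof constructs rational sections of the coefficient map and counts
collisions with an effective Lang--Weil estimate.

We give a shorter proof that only bounds the rank of a Jacobian matrix.
B\'ezout's inequality turns rank into entropy, and a single $L^2$ estimate turns
entropy into uniformity. The rank bounds come from linear algebra and from
counting parameters. We recover all four explicit time bounds of the original
theorem and their tightness, under the weaker field hypothesis
$q\ge(2n)^{4n^2}$.
\end{abstract}

\section{Introduction}

How many random row operations does it take before a chosen set of matrix entries
looks uniform? The question arises for \emph{trapdoored matrices}, which should
appear random while a secret key allows fast multiplication. Sotiraki~\cite{Sot}
suggested using a short product of random transvections, with the list of factors
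as the key. If a set of entries has mixed, no test confined to those entries can
detect the trapdoor.

\paragraph{The transvection walk.}
Start from $X_0=X\in\SL_n(\F_q)$ and set
\[
  X_t=(I_n+a_tE_{J_t,I_t})X_{t-1},\qquad E_{ji}=e_je_i^\top.
\]
The pairs $(I_t,J_t)$ are uniform among ordered pairs of distinct indices, the
coefficients $a_t$ are uniform in $\F_q$, and all choices are independent. The
list $\sigma=((I_1\mapsto J_1),\dots,(I_T\mapsto J_T))$ is the \emph{skeleton}.
We call $(J_t,I_t)$ the \emph{position} of step $t$; it is uniform among the
$n(n-1)$ off-diagonal positions of a matrix.

\subsection{Mixing of entry marginals}

The walk over $\F_2$ goes back to Diaconis and Saloff-Coste~\cite{DSC}. For that
field and fixed error, Ben-Hamou~\cite{BH} obtained the mixing bound
$O(n^2\log n)$, and Pillai and Smith~\cite{PS} obtained $O(nk\log n)$ for $k$
columns. Over large fields, Braverman, Jain, and Newman~\cite{BJN} found the
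correct order for every set of entries, and were able to condition on the
skeleton. Theirs is the only proof of this result that we know.

Their argument inverts the map from coefficients to entries by rational
functions. For sparse sets it uses routing lemmas, ordered blocks, and helper
trees. For dense sets it uses a factorization into four shears. It then proves
that a collision variety is geometrically integral and applies Lang--Weil. We
show that none of these constructions is needed.

\paragraph{Notation.}
We keep the notation of~\cite{BJN}, with natural logarithms throughout. Let $\pi$
be uniform on $\SL_n(\F_q)$. For $\cS\subseteq[n]\times[n]$, write $\pi_\cS$ for
its marginal on $\cS$, put $\cS_r=\{c:(r,c)\in\cS\}$, and set
\[
  d_\cS(t)=\sup_X\|\mathcal L_X(X_t|_\cS)-\pi_\cS\|_\TV,\qquad
  d^\sigma_\cS(X)=\|\mathcal L_X(X_{|\sigma|}|_\cS\mid\sigma)-\pi_\cS\|_\TV.
\]
The submatrix of $M$ on rows $P$ is $M[P]$, and that on rows $P$ and columns $Q$
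is $M[P,Q]$. We write $\langle B,M\rangle=\sum_{r,c}B_{rc}M_{rc}$.

\subsection{Our results}

\begin{theorem}[Mixing of entry marginals]\label{thm:main}
Let $n\ge256$, let $q\ge(2n)^{4n^2}$ be a prime power, let $0<\varepsilon\le1/4$,
and let $\varnothing\ne\cS\subseteq[n]\times[n]$. The two guarantees
\begin{equation}\label{eq:goal}
  d_\cS(t)\le\varepsilon,\qquad
  \sup_X\Pr_{\sigma:|\sigma|=t}[d^\sigma_\cS(X)>\varepsilon]\le\varepsilon
\end{equation}
hold for each integer $t$ satisfying any one of
\begin{align}
  t&\ge21|\cS|+89n\log n+66n\log(1/\varepsilon)
    \quad\text{and}\quad|\cS|\le n^2/10,\label{eq:t1}\\
  t&\ge37|\cS|+135n\log n+100n\log(1/\varepsilon),\label{eq:t2}\\
  t&\ge14n^2+30n\log n+24n\log(1/\varepsilon).\label{eq:t3}
\end{align}
Conversely, if either guarantee holds at time $t$, then
$t\ge\frac18\bigl(|\cS|+n\log(n/\varepsilon)\bigr)$.
\end{theorem}

This contains~\cite[Theorem~1.1]{BJN}, which assumes $q\ge(5000n)^{6n^2}$. The
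first two time bounds there are~\eqref{eq:t1} and~\eqref{eq:t2}. The other two,
\[
  14n^2+80n\log n+80n\log(1/\varepsilon)
  \quad\text{and}\quad
  20n^2+24n\log(1/\varepsilon),
\]
both exceed the right side of~\eqref{eq:t3}. We do not reprove the separate
refinements in~\cite{BJN} for column sets and for asymptotic leading constants.

Besides standard algebra and probability, the proof uses three published
results: the Schwartz--Zippel lemma, B\'ezout's inequality, and the convolution
inequality for quasirandom groups. They are stated in Section~\ref{sec:basic}.
No result of~\cite{BJN} is assumed.

\subsection{A short overview of the proof}

\paragraph{Step 1: Rank implies mixing.}
Fix the skeleton, so that the entries are polynomials in the coefficients. If
their Jacobian has rank $\rho$, the output has almost $\rho\log q$ nats of
min-entropy. This observation is due to Dvir, Gabizon, and Wigderson~\cite{DGW}.
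Section~\ref{sec:rank} removes the remaining entropy deficit. For sparse $\cS$ we
use one coefficient of the walk as a seed, in the manner of the leftover hash
lemma~\cite{ILL}. For the full group we multiply two halves of the walk and use
quasirandomness~\cite{Gow,BNP}. Derivatives of the coefficient map also play a
central role for Kac's walk~\cite{PSKac}.

\paragraph{Step 2: One burn-in for all subspaces.}
Section~\ref{sec:burnin} shows that $O(n\log n)$ steps with indeterminate
coefficients typically turn every $k$-dimensional subspace into a code whose
nonzero words have fewer than $k$ zeros. The reason is that a vector with $w$
nonzero entries has too few parameters to arrange $w$ later cancellations. In
particular, all minors of the product are nonzero. The corresponding statement
in~\cite[Appendix~D]{BJN}, phrased through superconcentrators~\cite{Val}, takes
$O(n\log^2n)$ steps.

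\paragraph{Step 3: Sparse patterns.}
A linear relation among the rows of the Jacobian gives a matrix that vanishes at
the positions visited by the walk. Burn-in forces such a matrix to have too many
nonzero entries (Section~\ref{sec:sparse}). We borrow from~\cite{BJN} the five
intervals and the division into low, medium, and high rows. The usual distance
bound for product codes takes the place of their helper trees.

\paragraph{Step 4: The full group.}
A position visited both before and after a middle interval contributes a
commutator to the Jacobian. Three intervals are used in a related way for the
quasi-shears of~\cite{BJN}. A sparse matrix orthogonal to all these commutators
would impose more equations on the middle coefficients than it has parameters
(Section~\ref{sec:dense}).

\paragraph{Step 5: Small errors and tightness.}
Independent repetition handles very small $\varepsilon$
(Section~\ref{sec:assembly}), and Section~\ref{sec:lower} gives the lower bound.
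These arguments follow~\cite{BJN,PS}.

\section{Basic results}\label{sec:basic}

From now on $n\ge256$ and $q\ge(2n)^{4n^2}$. Put
\[
  m=|\cS|,\qquad h=\lfloor n/2\rfloor,\qquad
  D=2n^{2n^2},\qquad \gamma=\tfrac12e^{-n^2}.
\]
The field hypothesis gives $2Dq^{-1/2}\le4^{1-n^2}\le\gamma$. We use the
following known facts.
\begin{itemize}
\item \emph{Schwartz--Zippel}~\cite{Sch,Zip}. A nonzero polynomial of degree at
  most $d$ over $\F_q$ vanishes at a uniform point with probability at most $d/q$.
\item \emph{B\'ezout's inequality}~\cite{Hei}. Over any field, $\rho$ equations of
  degree at most $d$ in $\rho$ unknowns have at most $d^\rho$ solutions at which
  their Jacobian determinant is nonzero.
\item \emph{Quasirandomness}~\cite[Theorem~2.1]{BNP}. Let $G$ be a finite group
  whose nontrivial irreducible representations have dimension at least $d$, and
  let $\pi$ be its uniform law. Any two laws $\mu,\nu$ on $G$ satisfy
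  \begin{equation}\label{eq:bnp}
    \|\mu*\nu-\pi\|_2\le\sqrt{|G|/d}\;\|\mu-\pi\|_2\|\nu-\pi\|_2,
  \end{equation}
  where the norms are taken with respect to counting measure.
\end{itemize}

\begin{lemma}[Lower tail]\label{lem:tail}
Let $\zeta_1,\dots,\zeta_\ell$ take values in $[0,1]$, each with mean at least $p$
conditional on the past. Then $\Pr[\sum_t\zeta_t\le d]\le2^de^{-p\ell/2}$.
\end{lemma}
\begin{proof}
Since $2^{-\zeta}\le1-\zeta/2$ on $[0,1]$, we have
$\E\,2^{-\sum_t\zeta_t}\le(1-p/2)^\ell$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Counting parameters]\label{lem:count}
Let $z_1,\dots,z_N$ be independent indeterminates over a field $\K$, and let
$\K_0\subseteq\K(z)$ be generated over $\K$ by $d$ elements. If $\rho$ of the $z_i$
lie in the field generated by $\K_0$ and the other $N-\rho$, then $\rho\le d$. In
particular, a linear system over $\K_0$ that is satisfied by $(z_1,\dots,z_N)$ has
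rank at most $d$.
\end{lemma}
\begin{proof}
The field $\K(z)$ has transcendence degree $N$ over $\K$ and is generated by
$d+N-\rho$ elements. A system of rank $\rho$ expresses $\rho$ unknowns through the
others.
\end{proof}

\section{Mixing from Jacobian rank}\label{sec:rank}

In this section a \emph{coefficient map} is a polynomial map over $\F_q$ in at
most $n^4$ variables that has degree at most one in each variable. Its \emph{law}
is the law of its value at a uniform input. Its \emph{rank} is the rank of its
Jacobian matrix over the field of rational functions. Substituting elements of
an extension field for the variables cannot raise the rank of the Jacobian.

\begin{lemma}[Rank gives small atoms]\label{lem:atoms}
If a coefficient map has rank at least $\rho$, where $1\le\rho\le n^2$, then its
law is within $q^{-1/2}$ in total variation of a law on its image whose atoms are
at most $Dq^{-\rho}$.
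\end{lemma}
\begin{proof}
Choose a nonzero $\rho\times\rho$ minor of the Jacobian. Its degree is at most
$n^6$, so it vanishes with probability at most $n^6/q\le q^{-1/2}$. Fix an output
and all variables except the $\rho$ used in the minor. The $\rho$ coordinates used
in the minor now have degree at most $\rho$. By B\'ezout's inequality, at most
$\rho^\rho\le D/2$ inputs give this output and a nonzero minor. Conditioning on
the minor being nonzero therefore gives the required law.
\end{proof}

\begin{lemma}[One seed]\label{lem:seed}
Let $(y,u,v)$ be a coefficient map into $\F_q^\cS\times\F_q^n\times\F_q^n$ of full
rank $m+2n\le n^2$. If $\lambda\in\F_q$ is uniform and independent of the input,
then $y+\lambda(uv^\top)|_\cS$ is within $\gamma$ of $\Unif(\F_q^\cS)$ in total
variation.
\end{lemma}
\begin{proof}
Let $f$ be the indicator of a subset of $\F_q^\cS$ minus the density of that
subset. Fix a nontrivial additive character $\psi$ and write
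$f(y)=\sum_{B\ne0}\hat f(B)\psi(\langle B,y\rangle)$, where $B$ runs over matrices
supported on $\cS$. Then
\[
  g(y,u,v):=\E_\lambda f\bigl(y+\lambda(uv^\top)|_\cS\bigr)
  =\sum_{B\ne0}\hat f(B)\,\psi(\langle B,y\rangle)\,\mathbf 1[u^\top Bv=0].
\]
For uniform $(y,u,v)$, Parseval's identity gives
$\E g^2=\sum_{B\ne0}|\hat f(B)|^2\Pr[u^\top Bv=0]\le2/q$. The law supplied by
Lemma~\ref{lem:atoms} is at most $D$ times the uniform law, so under it
$|\E g|\le\sqrt{2D/q}$. Under the true law we get
$|\E g|\le(1+\sqrt{2D})q^{-1/2}\le\gamma$.
\end{proof}

The \emph{product map} of a skeleton sends its coefficients to the product of its
transvections.

\begin{lemma}[Two halves]\label{lem:halves}
Suppose two skeletons of length at most $n^4$ have product maps of rank at least
$n^2-h$. Then the product map of their concatenation has law within $\gamma$ of
$\pi$ in total variation.
\end{lemma}
\begin{proof}
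We recall why~\eqref{eq:bnp} applies to $G=\SL_n(\F_q)$ with $d=q^{n-1}-1$
(see~\cite{LS}). The conjugates of the abelian group
$\{I_n+we_n^\top:w_n=0\}$ generate $G$, so a nontrivial representation contains a
nontrivial character of this group. It then contains all $q^{n-1}-1$ of them,
because $\SL_{n-1}(\F_q)$ permutes them transitively.

Let $\mu,\nu$ be the laws that Lemma~\ref{lem:atoms} gives for the two skeletons.
Then $\|\mu-\pi\|_2^2\le\|\mu\|_2^2\le Dq^{h-n^2}$, and likewise for $\nu$.
Cauchy--Schwarz, \eqref{eq:bnp}, and $|G|\le q^{n^2-1}$ give
\[
  \|\mu*\nu-\pi\|_1\le|G|\,d^{-1/2}Dq^{h-n^2}
  \le2Dq^{h-1-(n-1)/2}\le2Dq^{-1/2}.
\]
The total variation distance for the true law is at most
$(D+2)q^{-1/2}\le\gamma$.
\end{proof}

\section{Rank burn-in}\label{sec:burnin}

The \emph{generic product} of a skeleton over a field $\K\supseteq\F_q$ is its
product $M$ with coefficients $a_t$ that are independent indeterminates over $\K$.
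Call the skeleton \emph{spreading} if the following holds for all $\K$ and $k$:
\begin{quote}
whenever $x\ne0$ is a $\K(a)$-linear combination of $k$ vectors from $\K^n$, each
of $Mx$ and $M^\top x$ has fewer than $k$ zero entries.
\end{quote}

\begin{proposition}[Random skeletons spread]\label{prop:spread}
Let $0<\eta<1$ and $\ell=\lceil5n\log(n^4/\eta)\rceil$. A random skeleton of length
$2\ell$ is spreading with probability at least $1-\eta$.
\end{proposition}
\begin{proof}
\emph{Two trajectories with disjoint supports.}
Suppose $x=V\xi\ne0$ with $V\in\K^{n\times k}$, and $Mx$ vanishes on a $k$-set $U$.
The square matrix $A=(MV)[U]$ has $A\xi=0$, so some $y\ne0$ supported on $U$
satisfies $y^\top MV=0$. Write $M=N_tM_t$, where $M_t$ is the product of the first
$t$ steps, and put $x_t=M_tx$ and $y_t=N_t^\top y$. These vectors are nonzero and
satisfy
\begin{equation}\label{eq:traj}
  x_t=(I_n+a_tE_{J_t,I_t})x_{t-1},\qquad y_t=(I_n-a_tE_{I_t,J_t})y_{t-1}.
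\end{equation}

We claim that $x_t$ and $y_t$ have disjoint supports for every $t$. Suppose both
are nonzero in coordinate $i$, and let $\Delta=I_n+cE_{ii}$ with
$c\in\F_q\setminus\{0,-1\}$. Then
\[
  (N_t\Delta M_tV)[U]=A+c\,(N_te_i)[U]\,(e_i^\top M_tV).
\]
The added column vector pairs with $y$ to give $(y_t)_i\ne0$, and the added row
vector pairs with $\xi$ to give $(x_t)_i\ne0$. They thus lie outside the column
and row spaces of $A$, so this matrix has larger rank than $A$. On the other
hand, $\Delta^{-1}N_t\Delta M_t$ arises from $M$ by multiplying indeterminates by
nonzero constants, which is a $\K$-automorphism of $\K(a)$. Multiplying on the
left by $\Delta$ only rescales a row. The two ranks are therefore equal, and this
contradiction proves the claim.

Up to the signs of the $a_t$, reversing time preserves the form
of~\eqref{eq:traj}, and reversing all arrows exchanges $x$ and $y$. Each reversal
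preserves the law of the skeleton. Doing both turns $M$ into $M^\top$, so a
failure for $M^\top$ also gives such a pair of trajectories. Let $w\ge1$ be the
smallest support size among all $x_t$ and $y_t$. In one of the four skeletons
obtained by these reversals, there is a time $s\le\ell$ with
\[
  |\supp x_s|=w,\qquad w\le|\supp x_t|\le n-w\quad(s\le t\le s+\ell).
\]

\emph{Few cancellations.}
Scale the trajectory so that one entry of $x_s$ equals $1$. Then $\K_0=\K(x_s)$ is
generated over $\K$ by $w-1$ elements. Let $\Theta$ be the set of times
$t\in(s,s+\ell]$ with $(x_{t-1})_{I_t}\ne0$ and $(x_t)_{J_t}=0$. For $t\in\Theta$,
\[
  a_t=-(x_{t-1})_{J_t}/(x_{t-1})_{I_t}\in\K_0(a_{s+1},\dots,a_{t-1}).
\]
By induction on $t$, these $a_t$ lie in $\K_0(a_r:r\notin\Theta)$.
Lemma~\ref{lem:count} gives $|\Theta|<w$. The sets $W_t=\supp x_t$ are determined
by $W_s$, $\Theta$, and the skeleton through the following rule: if
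$t\in\Theta$, delete $J_t$; if $t\notin\Theta$ and $I_t\in W_{t-1}$, insert $J_t$;
otherwise do nothing.

\emph{A union bound.}
Now fix $s\le\ell$, a $w$-set $W_s$, and a set $\Theta\subseteq(s,s+\ell]$ with
$|\Theta|<w$. Run the rule on a random skeleton. We bound the probability that all
sizes stay in $[w,n-w]$ until time $s+\ell$. With $j=|W_{t-1}|$, put $\zeta_t=1$ if
$t\in\Theta$ or $j\notin[w,n-w]$, and otherwise put
\[
  \zeta_t=\frac w2\Bigl(\frac1j+\frac1{n-j}\Bigr)\mathbf 1\bigl[|W_t|=j+1\bigr]\le1.
\]
In the latter case the set grows with probability $j(n-j)/(n(n-1))$. Hence every
$\zeta_t$ has conditional mean at least $w/(2n)$.

Suppose the sizes stay in range. The first growth steps from the various sizes
contribute at most $w\sum_{j<n}1/j\le w(1+\log n)$ to $\sum_t\zeta_t$. Each
repeated growth from a size $j$ needs its own deletion from $j+1$ to $j$, so there
are fewer than $w$ repetitions. The times in $\Theta$ contribute less than $w$.
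Thus $\sum_t\zeta_t\le w(3+\log n)$, which by Lemma~\ref{lem:tail} has probability
at most $(8n^{0.7}e^{-\ell/(4n)})^w$.

There are at most $(\ell+1)\,n^w(\ell+1)^{w-1}$ choices of $(s,W_s,\Theta)$. The
total failure probability is therefore at most $4\sum_{w\ge1}\beta^w$, where
\[
  \beta=8n^{1.7}(\ell+1)e^{-\ell/(4n)}\le160\,n^{2.7}e^{-\ell/(5n)}\le\eta/8.
\]
Here we used $\ell+1\le20ne^{\ell/(20n)}$ and $n^{1.3}\ge1280$. The sum is at most
$\eta$.
\end{proof}

\section{Bounding ranks and proving mixing}

\subsection{Sparse entry patterns}\label{sec:sparse}

\begin{proposition}[Sparse patterns]\label{prop:sparse}
Let $m\le0.38n^2$ and $0<\eta\le1/e$. Take $\kappa=5$; if $m\le n^2/10$, one may
instead take $\kappa=3/2$. Suppose
\[
  6(\kappa+1)m+(80+4\kappa)n\log n+(21+4\kappa)n\log(1/\eta)\le T\le n^4.
\]
For each $X$, with probability at least $1-5\eta$ over a skeleton of length $T$,
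the conditional law of $X_T|_\cS$ is within $\gamma$ of $\Unif(\F_q^\cS)$ in total
variation.
\end{proposition}
\begin{proof}
\emph{The schedule.}
Put $k=\lfloor2m/n\rfloor+1$, so that $n-k\ge(n-1)/\kappa$. Split the skeleton as
$\sigma_1\sigma_2\sigma_3\,(i\mapsto j)\,\sigma_4\sigma_5$, where $i\mapsto j$ is a
single step. Give $\sigma_2$ and $\sigma_4$ the length in
Proposition~\ref{prop:spread}, and take
\[
  |\sigma_1|\ge|\sigma_5|=\bigl\lceil2\kappa\bigl(2m\log2+n\log(n/\eta)\bigr)\bigr\rceil,
  \qquad
  |\sigma_3|=\bigl\lceil8\bigl(m\log2+\log(1/\eta)\bigr)\bigr\rceil.
\]
These lengths fit within $T$, and $\sigma_1$ absorbs the excess. Except with
probability $4\eta$:
\begin{itemize}
\item $\sigma_2$ and $\sigma_4$ are spreading;
\item $\sigma_5$ visits at least $k$ distinct positions in every row, and
  $\sigma_1$ does so in every column.
\end{itemize}
Indeed, a row with fewer than $k$ visited positions gains a new one with
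probability at least $(n-k)/(n(n-1))\ge1/(\kappa n)$. Apply Lemma~\ref{lem:tail} to
the indicators that a step gains a position or that $k$ are already present. The
row fails with probability at most $2^{2m/n}e^{-|\sigma_5|/(2\kappa n)}\le\eta/n$.
Columns are treated in the same way. Assume these events from now on.

\emph{The Jacobian.}
Let $\lambda$ be the coefficient of the step $i\mapsto j$. Let $A^-$ be the state
just before it, and let $A^+$ be the product of the later steps. Then
\[
  X_T|_\cS=y+\lambda(uv^\top)|_\cS,\qquad
  y=(A^+A^-)|_\cS,\quad u=A^+e_j,\quad v^\top=e_i^\top A^-.
\]
By Lemma~\ref{lem:seed}, it suffices to show that $(y,u,v)$ has full rank. We
evaluate its Jacobian with the coefficients of $\sigma_1,\sigma_3,\sigma_5$ equal to
zero. The coefficients $a$ of $\sigma_2$ and $b$ of $\sigma_4$ stay indeterminate;
call their products $R$ and $L$. At this point $A^-=RX$ and $A^+=L$.

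A relation among the rows of the Jacobian is a triple $(B,\alpha,\beta)$ over
$\F_q(a,b)$, with $B$ supported on $\cS$, such that
$\langle B,\partial y\rangle+\alpha^\top\partial u+\beta^\top\partial v=0$ for every
partial derivative $\partial$. A step at position $(r,c)$ has
$\partial A^-=RE_{rc}X$ if it lies in $\sigma_1$, $\partial A^-=E_{rc}RX$ if it lies
in $\sigma_3$, and $\partial A^+=E_{rc}L$ if it lies in $\sigma_5$. So the matrices
\begin{align*}
  C_1&=R^\top(L^\top B+e_i\beta^\top)X^\top,\\
  C_3&=(L^\top B+e_i\beta^\top)X^\top R^\top,\\
  C_5&=(BX^\top R^\top+\alpha e_j^\top)L^\top
\end{align*}
vanish at the positions of $\sigma_1$, $\sigma_3$, and $\sigma_5$, respectively. We
show that the relation is zero.

Call row $r$ \emph{low} if $|\cS_r|<k$. Any other row is \emph{medium} if
$|\cS_r|\le n/2$ and \emph{high} otherwise. Since $\cS$ has $m$ entries, fewer than
$n/2$ rows are not low, and at most $k-1$ rows are high. Let $B_r$ be row $r$ of
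$B$, written as a column vector. Because $\sigma_2$ is spreading,
\begin{equation}\label{eq:row}
  B_r\ne0\quad\Longrightarrow\quad RXB_r\text{ has fewer than }|\cS_r|\text{ zeros}.
\end{equation}

\emph{Low rows.}
Row $r$ of $C_5$ is the transpose of $L(RXB_r+\alpha_re_j)$, and it has at least $k$
zeros. If $r$ is low, the vector in parentheses is a combination of
$|\cS_r|+1\le k$ vectors over $\F_q(a)$. It vanishes because $\sigma_4$ is spreading.
Hence $RXB_r$ has at least $n-1$ zeros, and~\eqref{eq:row} gives $B_r=0$.

\emph{Medium rows.}
Let $\mathcal N$ be the space of all matrices over $\F_q(a,b)$ that are supported on
$\cS$ and whose low rows vanish. Suppose $B'\in\mathcal N$ has a nonzero medium row.
By~\eqref{eq:row}, $B'X^\top R^\top$ has more than $n/2$ nonzero columns. Each is
supported on at most $(n-1)/2$ rows, so its image under $L^\top$ has at least
$(n+3)/2$ nonzero entries. Thus $L^\top B'X^\top R^\top$ is nonzero at more than
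$n(n-1)/4$ off-diagonal positions outside row $i$.

Reveal $\sigma_3$ one step at a time, with the rest of the skeleton fixed. For each
position outside row $i$, pass to the subspace of $\mathcal N$ on which that entry
of $L^\top B'X^\top R^\top$ vanishes. As long as the current subspace contains a
matrix with a nonzero medium row, its dimension drops with probability at least
$1/4$. There can be at most $m$ drops. By Lemma~\ref{lem:tail}, no such matrix
survives, except with probability $2^me^{-|\sigma_3|/8}\le\eta$. Outside row $i$ we
have $C_3=L^\top BX^\top R^\top$, so $B$ survives. Its medium rows therefore vanish.

\emph{High rows.}
Now $B$ is supported on at most $k-1$ rows. Each column of
$(L^\top B+e_i\beta^\top)X^\top$ is thus a combination of at most $k$ vectors over
$\F_q(b)$. Its image under $R^\top$ is a column of $C_1$ and has at least $k$ zeros,
so it vanishes. This gives $L^\top B=-e_i\beta^\top$. Each column of $L^\top B$ then
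has at least $n-1$ zeros, and spreading of $\sigma_4$ forces $B=0$. Hence $\beta=0$.

Finally, $C_5=\alpha(Le_j)^\top$ has a zero in every row, whereas $Le_j$ has no zero
entry. So $\alpha=0$.
\end{proof}

\subsection{The full group}\label{sec:dense}

Consider a skeleton $\tau_1\tau_2\tau_3$, and let $\Gamma_e$ be the set of positions
visited by $\tau_e$. A position in none of these sets is \emph{unvisited}; this
includes every diagonal position. For $i,j\in[n]$, possibly equal, define
\begin{align*}
  s(i,j)={}&\#\{k\le h:(i,k)\notin\Gamma_2\}
  +\#\{k\le h:(k,j)\notin\Gamma_1\}
  +\#\{k\le h:(k,j)\notin\Gamma_3\}\\
  &+\#\{\text{unvisited positions with row or column index in }\{i,j\}\}.
\end{align*}

\begin{lemma}[Few missed positions give large rank]\label{lem:dense}
If $s(i,j)<h$ for all $i,j$, then the product map of $\tau_1\tau_2\tau_3$ has rank at
least $n^2-h$.
\end{lemma}
\begin{proof}
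\emph{Commutators.}
Let $Z$ have independent indeterminates on $\Gamma_2$ and zeros elsewhere, and let
$z$ be one more indeterminate. For each $p\in\Gamma_2$, give one step of $\tau_2$ at
position $p$ the coefficient $zZ_p$. Set all other coefficients to zero. The
product is then $M=I_n+zZ+O(z^2)$. A step at position $p$ has partial derivative
$ME_p$, $E_p+O(z)$, or $E_pM$, according as it lies in $\tau_1$, $\tau_2$, or $\tau_3$.
For $p\in\Gamma_1\cap\Gamma_3$, the span of the derivatives also contains
$(ME_p-E_pM)/z$, which is polynomial in $z$. Setting $z=0$ in these vectors shows
that the rank is at least the dimension over $\F_q(Z)$ of the span of
\[
  E_p\quad(p\in\Gamma_1\cup\Gamma_2\cup\Gamma_3),\qquad
  ZE_p-E_pZ\quad(p\in\Gamma_1\cap\Gamma_3).
\]
Suppose this dimension is below $n^2-h$. Then some $C\ne0$ over $\F_q(Z)$ is
orthogonal to the span and also has $C_{kk}=0$ for all $k\le h$. It is supported on
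unvisited positions and satisfies
\begin{equation}\label{eq:comm}
  \sum_lC_{lj}Z_{lk}-\sum_lC_{kl}Z_{jl}=0
  \qquad\text{for all }(k,j)\in\Gamma_1\cap\Gamma_3.
\end{equation}

If $C$ is diagonal, choose $j$ with $C_{jj}\ne0$. For $k\le h$,
equation~\eqref{eq:comm} reads $C_{jj}Z_{jk}=0$. So every $k\le h$ has
$(k,j)\notin\Gamma_1\cap\Gamma_3$ or $(j,k)\notin\Gamma_2$. This gives $s(j,j)\ge h$,
a contradiction.

\emph{Few parameters.}
Otherwise, choose disjoint sets $P,Q\subseteq[n]$ of the largest common size
$r\ge1$ for which $C[P,Q]$ is invertible. Let $\K_0$ be generated over $\F_q$ by the
entries of $C$ with row or column index in $P\cup Q$. For distinct
$k,l\notin P\cup Q$, maximality makes $C[P\cup\{k\},Q\cup\{l\}]$ singular, so
\[
  C_{kl}=C[k,Q]\,C[P,Q]^{-1}C[P,l]\in\K_0.
\]
Keep the equations~\eqref{eq:comm} with $k\le h$ and $j\in Q$. As $C_{kk}=0$, they
form a linear system over $\K_0$ satisfied by the indeterminates $Z_p$. By
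Lemma~\ref{lem:count}, its rank is at most the number of unvisited positions with
row or column index in $P\cup Q$.

\emph{Many equations.}
Look only at the unknowns $Z_{ik}$ with $i\in P$ and $k\le h$. They do not occur in
the second sum of~\eqref{eq:comm}, because $P\cap Q=\varnothing$. This part of the
coefficient matrix is therefore block diagonal in $k$. Block $k$ is obtained from
$C[P,Q]^\top$ by deleting the indices $i$ with $(i,k)\notin\Gamma_2$ and the indices
$j$ with $(k,j)\notin\Gamma_1\cap\Gamma_3$. Each deletion lowers its rank from $r$ by
at most one. Pair the elements of $P$ with those of $Q$ in any way. Comparing the
two bounds on the rank gives
\[
  rh\le\sum_{\text{pairs }(i,j)}s(i,j)<rh,
\]
again a contradiction.
\end{proof}

\begin{lemma}[Missed positions are rare]\label{lem:rare}
Let $0<\eta<1$, and let $\tau_1,\tau_2,\tau_3$ be independent random skeletons of
length $\ell\ge2.31n^2+2.2n\log(n^2/\eta)$. With probability at least $1-\eta$, we
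have $s(i,j)<h$ for all $i,j$.
\end{lemma}
\begin{proof}
Put $\delta=e^{-\ell/(n(n-1))}$ and
$\theta=1/(4\delta)\ge2.5\,(n^2/\eta)^{2.2/(n-1)}$. For off-diagonal $p$, let
$\chi_{p,e}$ indicate that $p\notin\Gamma_e$. A product of $d$ distinct indicators
has mean at most $\delta^d$, since an interval misses $d'$ given positions with
probability $(1-d'/(n(n-1)))^\ell\le\delta^{d'}$.

Fix $i,j$. The positions in $\{i,j\}^2$ contribute at most $10$ to $s(i,j)$. At most
$4(n-2)\le8h$ other positions contribute. Such a position $p$ contributes
\[
  s_p=\sum_{e\in T_p}\chi_{p,e}+\chi_{p,1}\chi_{p,2}\chi_{p,3}
\]
for a fixed set $T_p\subseteq\{1,2,3\}$, where $|T_p|\le2$ and $\sum_p|T_p|\le3h$. Thus
\[
  \theta^{s_p}\le\prod_{e\in T_p}(1+\theta\chi_{p,e})
  +\theta^3\chi_{p,1}\chi_{p,2}\chi_{p,3}.
\]
Multiply over $p$, expand, and take expectations term by term. As $\theta\delta=1/4$,
\[
  \E\,\theta^{\sum_ps_p}\le\prod_p\Bigl((5/4)^{|T_p|}+\tfrac1{64}\Bigr)
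  \le(5/4)^{3h}(65/64)^{8h}\le2.22^h.
\]
Also $h-10\ge0.92h\ge0.46(n-1)$, so $\theta^{h-10}\ge2.32^h\,n^2/\eta$. Markov's
inequality gives $\Pr[s(i,j)\ge h]\le\eta/n^2$, and we sum over $i,j$.
\end{proof}

\begin{proposition}[Full-group mixing]\label{prop:dense}
Let $0<\Lambda\le n^2$ and $t\ge14n^2+27n\log n+14n\Lambda$. With probability at least
$1-e^{-\Lambda}$, the product map of a random skeleton of length $t$ has law within
$\gamma$ of $\pi$ in total variation.
\end{proposition}
\begin{proof}
Put $\eta=e^{-\Lambda}/2$ and $\ell=\lceil2.31n^2+2.2n\log(n^2/\eta)\rceil$. Then
$6\ell\le t$ and $3\ell\le n^4$. Apply Lemmas~\ref{lem:rare} and~\ref{lem:dense} to
each half of the first $6\ell$ steps, and then Lemma~\ref{lem:halves}. Further steps
preserve $\pi$, so they cannot increase the distance.
\end{proof}

\subsection{Every error level}\label{sec:assembly}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
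\emph{The bound~\eqref{eq:t3}.}
Put $\Lambda=\log(2/\varepsilon)$, so that $t\ge14n^2+27n\log n+24n\Lambda$. We show
that, except with probability $\varepsilon/2$, the product map has law within
$\varepsilon/2$ of $\pi$. Multiplying by $X$ and restricting to $\cS$ then gives the
conditional guarantee, and averaging over skeletons gives the other.

For $\Lambda\le n^2$ this is Proposition~\ref{prop:dense}. For $\Lambda>n^2$, cut the
skeleton into $r\ge\Lambda/(3n)-1$ blocks of length $71n^2$ and a remainder. Call a
block good if its law $\mu$ satisfies $\|\mu-\pi\|_1\le e^{-n^2}$. By
Proposition~\ref{prop:dense} with parameter $4n$, each block is good with
probability at least $1-e^{-4n}$, independently of the others. Since
$\mu*\nu-\pi=(\mu-\pi)*(\nu-\pi)$, the $\ell^1$ errors of good blocks multiply, and
other steps do not increase the error. So $\Lambda/n^2$ good blocks suffice. There
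are fewer than this with probability at most
\[
  2^re^{-4n(r-\Lambda/n^2)}\le e^{-(4n-1)r+4\Lambda/n}
  \le e^{-(4/3-9/n)\Lambda}\le\varepsilon/2.
\]

\emph{The bounds~\eqref{eq:t1} and~\eqref{eq:t2}.}
We may assume that~\eqref{eq:t3} fails. Then $m\le0.38n^2$, because
$37\cdot0.38>14$. Comparing the coefficients of $\log(1/\varepsilon)$ also gives
$\log(1/\varepsilon)<n/3$. Hence $t\le n^4$ and $\gamma\le\varepsilon/12$.

Apply Proposition~\ref{prop:sparse} with $\eta=\varepsilon/12$. For $\kappa=3/2$ and
$\kappa=5$ it requires, respectively,
\[
  t\ge15m+86n\log n+27n\log(12/\varepsilon),\qquad
  t\ge36m+100n\log n+41n\log(12/\varepsilon).
\]
These follow from~\eqref{eq:t1} and~\eqref{eq:t2}, since
$27\log12\le3\log256+39\log4$ and $41\log12\le35\log256$. Averaging over skeletons
puts $\mathcal L_X(X_t|_\cS)$ within $5\eta+\gamma\le\varepsilon/2$ of
$\Unif(\F_q^\cS)$ for every $X$. Averaging over $X\sim\pi$ does the same for
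$\pi_\cS$. The triangle inequality now gives $d_\cS(t)\le\varepsilon$. It also gives
$d_\cS^\sigma(X)\le\gamma+\varepsilon/2\le\varepsilon$ outside an event of probability
$5\eta\le\varepsilon$.
\end{proof}

\section{Lower bounds for entry marginals}\label{sec:lower}

For completeness we include the three tests of~\cite[Section~6]{BJN}, which builds
on~\cite{PS}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Either guarantee in~\eqref{eq:goal} implies $d_\cS(t)\le2\varepsilon\le1/2$.

\emph{Counting outputs.}
Since $|\SL_n(\F_q)|\ge q^{n^2-1}/2$, the atoms of $\pi_\cS$ are at most $2q^{1-m}$.
From a fixed start the walk has at most $(n^2q)^t\le q^{2t}$ outcomes, and they must
carry half the mass of $\pi_\cS$. So $q^{2t+1-m}\ge1/4$, which gives $m\le2t+1$.

\emph{Reaching one entry.}
Fix $(i,j)\in\cS$ and start with column $j$ equal to $e_{i'}$, where $i'\ne i$. The
expected number of nonzero entries in this column is at most $(1+1/n)^t$. By
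symmetry among the rows other than $i'$, entry $(i,j)$ is nonzero with probability
at most $e^{t/n}/(n-1)$. Under $\pi$ it is nonzero with probability at least $3/4$.
Hence $e^{t/n}\ge(n-1)/4\ge\sqrt n$, that is, $n\log n\le2t$.

\emph{Dependence on the error.}
Let $f$ be the indicator of $X_{ij}=0$, centered under $\pi$. The transition
operator $\mathsf P$ is an average of orthogonal projections on $L^2(\pi)$, one for
each position. A fraction $1-1/n$ of them fix $f$. So $\mathsf P$ is positive
semidefinite and $\langle f,\mathsf Pf\rangle_\pi\ge(1-1/n)\E_\pi f^2$. Jensen's
inequality on its spectrum gives
\[
  (1-1/n)^t\,\E_\pi f^2\le\langle f,\mathsf P^tf\rangle_\pi
  \le d_\cS(t)\,\E_\pi|f|=2d_\cS(t)\,\E_\pi f^2.
\]
Thus $e^{-t/(n-1)}\le4\varepsilon$, and $n\log(1/\varepsilon)\le2t+n\log4\le3t$.

Adding the three estimates yields $m+n\log(n/\varepsilon)\le7t+1\le8t$.
\end{proof}

\end{document}
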